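# Relative Expressiveness of Defeasible Logics for Hereditary Classes of Additions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maher (2012; 2013) compared the four propositional defeasible logics of the framework **DL** by asking whether one can simulate another when facts, rules or arbitrary theories are added. We answer this question for every hereditary class of additions, that is, every class closed under deleting facts and rules, relabelling rules, and replacing body literals by new propositions. For each ordered pair of logics there is a largest such class that permits simulation, and we describe it explicitly. For that class we give a simulation of linear size, where the earlier transformations were quadratic. Exactly five orderings of the logics arise, two of them new. When facts and unconditional defeaters are added, blocked ambiguity is strictly more expressive than propagated ambiguity. When totally ordered sets of rules are added, individual defeat is strictly more expressive than team defeat with the same treatment of ambiguity.

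## 1 Introduction

The logics of the framework **DL** (Antoniou et al. 2000; Billington et al. 2010) share one syntax and differ in two choices. Ambiguity may be blocked or propagated, and a conflict may be won by a team of rules or only by an individual rule. Maher (2012) proposed comparing these logics by simulation: a theory in one logic is translated into another, and the two theories must still agree after the same addition is made to both. The outcome depends on which additions are allowed.

Three classes of additions have been studied. The main results of Maher (2013) are that all four logics are equally expressive when facts are added, and that team and individual defeat are equally expressive when rules without priorities are added. Maher (2012) showed that adding rules separates the two treatments of ambiguity, and that adding arbitrary theories separates all four logics. Later work applied the method to other defeasible logics (Maher 2014; Maher et al. 2020). These results do not say how far each simulation can be extended, or how large a simulating theory must be.

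We settle both questions for finite propositional theories and hereditary classes of additions. For each of the twelve ordered pairs of logics we find the largest hereditary class for which simulation is possible. For that class a simulating theory of linear size exists. For a hereditary class not contained in it, some theory has no simulating theory of any size.

The boundaries are not symmetric. Individual defeat simulates team defeat even when the added rules carry their own numerical ranks. Team defeat cannot simulate individual defeat once one added rule may override another. Similarly, blocking simulates propagation when unconditional defeaters are added, but the converse fails.

Sections 2 and 3 present the logics and state the classification. Section 4 describes the components of our transformations, and Sections 5 and 6 give the two transformations. Section 7 shows that the classes cannot be enlarged. All proofs are in the appendix, and none depends on the earlier simulation results.

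## 2 Defeasible Logic

A *theory* $D=(F,R,>)$ has a finite set $F$ of literals, called facts, a finite set $R$ of labelled rules, and an acyclic *superiority relation* $>$ on $R$. A rule $r$ has a finite set $B_r$ of literals as its body and one literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$).

The complement of a literal $q$ is ${\sim}q$. We write $R[q]$ for the rules with head $q$, $R_s[q]$ for the strict ones, and $R_{sd}[q]$ for those that are not defeaters. The language $\Sigma(D)$ consists of the literals in $D$ and their complements. The size $|D|$ counts occurrences of literals, arrows and labels.

A conclusion $+d\,q$ says that $q$ is proved with tag $d$, and $-d\,q$ says that its proof demonstrably fails. The tag $\Delta$ stands for strict inference. Each logic $\mathbf{DL}(d)$ also has a *principal tag* $d$:

| | team defeat | individual defeat |
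|---|---|---|
| ambiguity blocking | $\partial$ | $\partial^*$ |
| ambiguity propagating | $\delta$ | $\delta^*$ |

The propagating logics use auxiliary tags $\sigma$ and $\sigma^*$ for *support*. Appendix A gives the inference rules. We work with an equivalent system of equations, following the three-valued reading of logic programs and defeasible theories in (Fitting 1985; Maher and Governatori 1999).

Let $K=\{0,\frac12,1\}$, with $\wedge$ the minimum, $\vee$ the maximum and $\overline x=1-x$. Let
$$V=\{(x_1,x_2)\in K^2: x_1\le x_2\},\qquad \overline{(x_1,x_2)}=(1-x_2,\,1-x_1),$$
with $\wedge$, $\vee$ and $\le$ taken coordinatewise. The distributive and De Morgan laws hold in $V$. We identify $x\in K$ with $(x,x)$. An empty conjunction is $1$ and an empty disjunction is $0$. Put $\gamma_d=0$ if $d$ is blocking, and $\gamma_d=(0,1)$ if $d$ is propagating.

A *valuation* $v$ maps literals to $V$. Given $v$ and a theory $P=(F,R,>)$, let $b_r=\bigwedge_{a\in B_r}v(a)$ and define
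$$
\begin{aligned}
E_P(q)&=\bigvee_{r\in R_{sd}[q]}b_r, &
S_P(q)&=\bigvee_{r\in R_{sd}[q]}\Big(b_r\wedge\bigwedge_{s\in R[{\sim}q],\ s>r}\overline{b_s}\Big),\\
U^*_P(q)&=\bigvee_{r\in R[q]}b_r, &
U_P(q)&=\bigvee_{r\in R[q]}\Big(b_r\wedge\bigwedge_{s\in R_{sd}[{\sim}q],\ s>r}\overline{b_s}\Big),\\
W_P(q)&=E_P(q)\wedge\overline{U_P({\sim}q)}, &
W^*_P(q)&=\bigvee_{r\in R_{sd}[q]}\Big(b_r\wedge\bigwedge_{s\in R[{\sim}q],\ r\not>s}\overline{b_s}\Big).
\end{aligned}
$$
Here $W$ and $W^*$ say that $q$ wins by team defeat and by individual defeat, $S$ says that $q$ is supported, and $U$ says that some applicable rule for $q$ is unbeaten. Let $(W^d,U^d)$ be $(W,U)$ if $d$ uses team defeat, and $(W^*,U^*)$ otherwise. The equations of $P$ in $\mathbf{DL}(d)$ are
$$\Delta(q)=[q\in F]\vee\bigvee_{r\in R_s[q]}\ \bigwedge_{a\in B_r}\Delta(a),\tag{1}$$
$$v(q)=\Delta(q)\vee\big(\overline{\Delta({\sim}q)}\wedge W^d_P(q)\big)\vee\big(\gamma_d\wedge S_P(q)\big),\tag{2}$$
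where $[q\in F]$ is $1$ if $q$ is a fact and $0$ otherwise.

The *information order* $\sqsubseteq$ on $K$ puts $\frac12$ below both $0$ and $1$. We extend it coordinatewise. All our operations are monotone in this order, so the equations have $\sqsubseteq$-least solutions, reached by iterating from $\frac12$. Let $\Delta_P$ be the least solution of (1) in $K$. The *model* of $P$ in $\mathbf{DL}(d)$ is the least solution of (2) with $\Delta=\Delta_P$.

**Lemma 1.** *Let $v$ be the model of $P$ in $\mathbf{DL}(d)$.*

- *$P\vdash+\Delta q$ iff $\Delta_P(q)=1$, and $P\vdash-\Delta q$ iff $\Delta_P(q)=0$.*
- *$P\vdash+d\,q$ iff $v(q)_1=1$, and $P\vdash-d\,q$ iff $v(q)_1=0$.*

*If $d$ is blocking, $v$ takes its values in $K$. If $d$ is propagating, $v(q)_2$ gives the support conclusions in the same way.*

## 3 Simulating Defeasible Logics

For theories $D$ and $A$ with disjoint labels, $D+A$ is their componentwise union. In particular, it has no priority between a rule of $D$ and a rule of $A$. We use the notion of simulation from (Maher 2013).

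**Definition 2.** An addition $A$ is *modular* for $D$ and $D'$ if it shares no label with either theory and $\Sigma(A)\cap\Sigma(D')\subseteq\Sigma(D)$.

The theory $D'$ in $\mathbf{DL}(e)$ *simulates* $D$ in $\mathbf{DL}(d)$ with respect to (wrt) a class $\mathcal C$ if the following holds for each modular $A\in\mathcal C$. On $\Sigma(D+A)$, the theories $D+A$ and $D'+A$ have the same $\pm\Delta$ conclusions, and the $\pm d$ conclusions of the first are the $\pm e$ conclusions of the second.

The logic $\mathbf{DL}(e)$ *simulates* $\mathbf{DL}(d)$ wrt $\mathcal C$ if every $D$ has such a $D'$.

In these terms, the results of Maher (2012; 2013) are as follows.

- Wrt sets of facts, each of the four logics simulates the others.
- Wrt sets of rules, one logic simulates another iff they treat ambiguity alike.
- Wrt arbitrary theories, no logic simulates a different one.

The transformations in those papers introduce rules for pairs of opposing rules, and so have quadratic size in the worst case. Strict rules also need more care than they receive in (Maher 2013).

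**Example 3.** Let $D$ consist of
$$r_1:\ \Rightarrow a,\qquad r_2:\ a\to q,\qquad r_3:\ \Rightarrow\neg q,\qquad r_3>r_2.$$
Each logic derives $+d\,a$, $-\Delta\neg q$ and $+d\,\neg q$. A theory that contains $r_2$, with no rule superior to it, cannot have all three conclusions. Definitions 3, 6 and 13 in the arXiv version of (Maher 2013) copy the strict rules without their priorities, so as printed they do not simulate $D$. We use instead the treatment of strict rules from (Maher 2012).

We now define the classes that mark the limits of simulation.

**Definition 4.** A rule is *factual* if it is strict and has an empty body. A rule $t$ *overrides* a rule $s$ if $t>s$, their heads are complementary, $t$ is not a defeater, and neither rule is factual.

- $\mathcal C_0$ contains the theories in which every rule is factual.
- $\mathcal C_1$ contains the theories in which every rule is factual or is a defeater with an empty body.
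- $\mathcal C_2$ contains the *flat* theories, in which no rule overrides another.
- $\mathcal C_3$ contains the *nested* theories: for any two rules with the same head, one overrides every rule that the other overrides.
- $\mathcal C_4$ contains all theories.

These classes form a strictly increasing chain. Sets of facts lie in $\mathcal C_0$, and sets of rules without priorities lie in $\mathcal C_2$. If rules have numerical ranks, and $r>s$ means that $r$ has the higher rank, then the theory is nested. This includes all totally ordered theories.

**Definition 5.** A nonempty class of theories is *hereditary* if it is closed under:

1. deleting a fact, or deleting a rule together with the priorities that mention it;
2. renaming labels;
3. replacing one occurrence of a body literal by a proposition new to the theory.

Each $\mathcal C_i$ is hereditary. So are the three classes studied previously, the theories with only strict rules, the theories with only empty bodies, and the theories with at most $k$ rules.

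For distinct principal tags $d$ and $e$, define $\ell(d,e)$ as follows.

| simulated tag $d$ | simulating tag $e$ | $\ell(d,e)$ |
|---|---|---|
| blocking | propagating | 0 |
| propagating | blocking | 1 |
| individual defeat | team defeat, same treatment of ambiguity | 2 |
| team defeat | individual defeat, same treatment of ambiguity | 3 |

**Theorem 6.** *Let $d\ne e$ be principal tags and let $\mathcal C$ be a hereditary class. Then*
$$\mathbf{DL}(e)\text{ simulates }\mathbf{DL}(d)\text{ wrt }\mathcal C\quad\text{iff}\quad\mathcal C\subseteq\mathcal C_{\ell(d,e)}.$$
*When this holds, every theory of size $n$ has a simulating theory of size $O(n)$, computable in time $O(n\log n)$.*

Theorem 6 follows from Theorems 11, 14 and 15 below. It contains the three results listed above. Its size bound is optimal up to a constant, since a theory that simulates $n$ distinct facts must mention them all.

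## 4 Circuits as Defeasible Theories

Our transformations compute the quantities in (2) using new propositions, and then present the results to the addition through a few rules for each literal. The computation is an acyclic circuit. The size of a circuit is its number of gates and wires.

**Definition 7.** A gate is represented by a new proposition $g$ and the following rules. Its inputs $a,a_1,\dots,a_k$ are literals, and $k$ may be $0$.

| gate | rules | priorities |
|---|---|---|
| conjunction | $a_1,\dots,a_k\Rightarrow g$ | none |
| disjunction | $a_i\Rightarrow g$ for each $i$ | none |
| complement | $\Rightarrow g$ and $a\leadsto\neg g$ | the defeater is superior |
| $\gamma$ | $\Rightarrow g$ and $\leadsto\neg g$ | none |

A *test* on bodies $B_1,\dots,B_k$ is a new proposition $g$ with the rules $B_i\to g$ and a defeater $\leadsto\neg g$ that is superior to all of them.

In every logic $\mathbf{DL}(e)$, the first three gates compute the corresponding operations of $V$, and the fourth has value $\gamma_e$. A test has value $\Delta(g)$, so it responds only to strict proofs of the bodies. Tests are a small variant of the construction for $\mathit{strict}(q)$ in (Maher 2012). Auxiliary propositions were used earlier to compile priorities by Antoniou et al. (2001).

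**Lemma 8.** *For a theory $D$ of size $n$, one circuit of size $O(n)$ computes $S_D(q)$, $U_D(q)$, $U^*_D(q)$, $W_D(q)$ and $W^*_D(q)$ for all $q\in\Sigma(D)$ from the values of the literals. It has no $\gamma$ gates and can be built in time $O(n\log n)$.*

The only difficulty is $W^*$. It ranges over the pairs of opposing rules that are *not* related by $>$, and there may be quadratically many. We share the work between these conjunctions, using the fact that complements of sparse matrices have linear-size circuits (Kulikov et al. 2019).

## 5 Simulation Between Team Defeat and Individual Defeat

The first transformation replaces the rules for each literal by one rule of each type.

**Definition 9.** Let $D=(F,R,>)$ and let $d$ be a principal tag. The theory $T_d(D)$ has the following parts, where $q$ ranges over $\Sigma(D)$.

1. The facts $F$, a test $\mathit{strict}(q)$ on the bodies of the rules in $R_s[q]$, and the rule $\mathit{strict}(q)\to q$.
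2. A circuit with inputs $\Sigma(D)$, obtained from Lemma 8 and a $\gamma$ gate. It has outputs $x(q)$ and $u(q)$, which compute respectively
$$W^d_D(q)\vee\big(\gamma\wedge S_D(q)\big)\qquad\text{and}\qquad U^d_D(q).$$
3. The rules
$$p(q):\ x(q)\Rightarrow q,\qquad o(q):\ u(q)\leadsto q.$$
If $d$ uses individual defeat, we also put $p(q)>o({\sim}q)$.

Part 1 preserves strict inference. The rule $p(q)$ presents the case that $D$ makes for $q$. The defeater $o(q)$ presents the opposition that $D$ offers to an added rule for ${\sim}q$.

Under team defeat, a rule beaten within $D$ offers no opposition, so part 3 needs no priorities. This is why the addition can be allowed priorities of its own. Under individual defeat, a rule beaten within $D$ still opposes the added rules.

**Example 10.** Let $D$ consist of $t_1:\ \Rightarrow q$ and $s_1:\ \Rightarrow\neg q$, with $t_1>s_1$. Let $A$ be a copy of $D$ with labels $t_2$ and $s_2$. Both theories are nested, but their sum is not. We have $D+A\vdash+\partial q$ and $D+A\vdash-\partial^*q$.

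In $T_\partial(D)$, both $x(\neg q)$ and $u(\neg q)$ fail, because $s_1$ is beaten. Hence $t_2$ has only $s_2$ to overcome, and $T_\partial(D)+A\vdash+\partial^*q$, as simulation requires.

**Theorem 11.** *Let $d$ and $e$ treat ambiguity alike. Then $T_d(D)$ in $\mathbf{DL}(e)$ simulates $D$ in $\mathbf{DL}(d)$*

1. *wrt all theories, if $e=d$;*
2. *wrt nested theories, if $d$ uses team defeat;*
3. *wrt flat theories, if $d$ uses individual defeat.*

*If $|D|=n$, then $T_d(D)$ has size $O(n)$ and can be built in time $O(n\log n)$.*

## 6 Simulation Between Blocked and Propagated Ambiguity

When the two logics treat ambiguity differently, a $\gamma$ gate has the wrong value. We therefore store the two coordinates of $v(q)$ separately, in $q$ and in a new proposition $\mathit{supp}(q)$. Recording support in this way is an idea from (Maher 2013).

A circuit over $V$ can be *split* into a circuit over $K$ of at most twice the size. Each gate is replaced by one gate for each coordinate, and each complement gate reads the opposite coordinate of its input. The constant $\gamma_d$ is replaced by its coordinates, each of which is an empty disjunction or an empty conjunction.

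**Definition 12.** The theory $\widehat T_d(D)$ has the following parts, where $q$ ranges over $\Sigma(D)$.

1. Part 1 of Definition 9.
2. A test $\mathit{def}(q)$ on the single body $\{q\}$.
3. A split circuit obtained from Lemma 8. It reads the coordinates of $v(a)$ from $a$ and $\mathit{supp}(a)$, and reads $\Delta(a)$ from $\mathit{def}(a)$. Its outputs $x(q)$ and $y(q)$ compute respectively
$$\overline{\Delta({\sim}q)}\wedge W^d_D(q)_1\qquad\text{and}\qquad\Big(\Delta(q)\vee\big(\overline{\Delta({\sim}q)}\wedge W^d_D(q)\big)\vee\big(\gamma_d\wedge S_D(q)\big)\Big)_2 .$$
4. The rules $x(q)\Rightarrow q$ and $y(q)\Rightarrow\mathit{supp}(q)$.

An added defeater $\leadsto{\sim}q$ prevents a defeasible proof of $q$ but does not oppose $\mathit{supp}(q)$. This matches its effect in a propagating logic.

**Example 13.** Let $D$ consist of $\Rightarrow a$, $\ a\Rightarrow\neg z$ and $\Rightarrow z$. Let $A$ be $\leadsto\neg a$. In $\mathbf{DL}(\delta)$, the theory $D+A$ supports $a$ without proving it, and so derives $-\delta z$.

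In $\mathbf{DL}(\partial)$, the theory $\widehat T_\delta(D)+A$ derives $-\partial a$ and $+\partial\,\mathit{supp}(a)$. The value of $x(z)$ is the complement of the value of $\mathit{supp}(a)$, so we obtain $-\partial z$.

**Theorem 14.** *The theory $\widehat T_d(D)$ in $\mathbf{DL}(e)$ simulates $D$ in $\mathbf{DL}(d)$*

1. *wrt $\mathcal C_0$, for all principal tags $d$ and $e$;*
2. *wrt $\mathcal C_1$, if $d$ is propagating and $e$ is blocking.*

*If $|D|=n$, then $\widehat T_d(D)$ has size $O(n)$ and can be built in time $O(n\log n)$.*

The transformation does not depend on $e$. Thus, for addition of facts, a single theory simulates $D$ in all four logics.

## 7 Additions that Prevent Simulation

Each boundary in Theorem 6 comes from a property of the simulating logic that auxiliary propositions cannot remove.

- In a propagating logic, an added rule without priorities yields no new positive principal conclusion, unless its own head is proved or strict inference changes.
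- In a blocking logic, a rule body cannot distinguish an ambiguous literal from one that has no support.
- Under team defeat, an opponent beaten within the addition cannot overturn a victory of the original theory.
- Under individual defeat, the original theory cannot help an added rule to overcome an added opponent.

These properties give counterexamples with very small additions.

**Theorem 15.** *Let $d\ne e$ be principal tags, and let $\mathcal C$ be a hereditary class not contained in $\mathcal C_{\ell(d,e)}$. Then some theory $D$ in $\mathbf{DL}(d)$ is not simulated wrt $\mathcal C$ by any theory in $\mathbf{DL}(e)$. Up to relabelling, two additions suffice to show this: the empty theory, and one theory in the language of $D$ with at most four rules.*

## 8 Conclusions

Define the *level* of a hereditary class $\mathcal C$ to be the least $i$ with $\mathcal C\subseteq\mathcal C_i$. By Theorem 6, the level determines the relative expressiveness of the four logics, as shown in Figure 1.

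| level | a class of additions at this level | relative expressiveness |
|---|---|---|
| 0 | facts | $\delta\equiv\delta^*\equiv\partial\equiv\partial^*$ |
| 1 | facts and unconditional defeaters | $\delta\equiv\delta^*\ <\ \partial\equiv\partial^*$ |
| 2 | rules without priorities | $\delta\equiv\delta^*$ and $\partial\equiv\partial^*$ |
| 3 | totally ordered rules | $\delta<\delta^*$ and $\partial<\partial^*$ |
| 4 | arbitrary theories | no two logics are comparable |

*Figure 1. The five orderings. Here $\equiv$ means mutual simulation, and $d<e$ means that $\mathbf{DL}(e)$ simulates $\mathbf{DL}(d)$ but not conversely. Logics not related in a row are incomparable.*

The three classes of Maher (2012; 2013) lie at levels 0, 2 and 4, where simulation is symmetric. At levels 1 and 3, one logic is strictly more expressive than another. At every level, each possible simulation can be achieved with a constant-factor increase in size.

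Our proofs use the finiteness of theories and the least-fixedpoint semantics of **DL**. We make no claim about first-order theories or the well-founded variants of the logics.

# Appendix

Appendix A gives the inference rules. The remaining parts prove the results in the order in which they appear in Sections 2 and 4–7.

## A Inference Rules for DL

For a tag $c$ and a set $B$ of literals, $+cB$ means that $+c\,a$ has been derived for every $a\in B$. Likewise, $-cB$ means that $-c\,a$ has been derived for some $a\in B$. Let $d'=d$ for blocking $d$, and let $\delta'=\sigma$ and $(\delta^*)'=\sigma^*$.

**Strict inference.** Infer $+\Delta q$ if $q\in F$, or if $+\Delta B_r$ for some $r\in R_s[q]$.

**Team defeat.** Infer $+d\,q$ if $+\Delta q$, or if all of the following hold:

- $-\Delta{\sim}q$;
- $+dB_r$ for some $r\in R_{sd}[q]$;
- for every $s\in R[{\sim}q]$, either $-d'B_s$, or some $t\in R_{sd}[q]$ has $t>s$ and $+dB_t$.

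**Individual defeat.** Infer $+d\,q$ if $+\Delta q$, or if $-\Delta{\sim}q$ and some $r\in R_{sd}[q]$ satisfies:

- $+dB_r$;
- for every $s\in R[{\sim}q]$, either $-d'B_s$ or $r>s$.

**Support, for propagating $d$.** Infer $+d'q$ if $+\Delta q$, or if some $r\in R_{sd}[q]$ satisfies:

- $+d'B_r$;
- for every $s\in R[{\sim}q]$, either $-dB_s$ or $s\not>r$.

The condition for each negative conclusion is the *strong negation* of the condition for the positive one. It is formed by negating the condition, pushing the negation inwards, and reading the negation of $+c\,a$ as $-c\,a$ and conversely. The conclusions of a theory form the least set closed under these rules.

## B The Equations

We begin with two standard facts about fixedpoints. The second is a simple case of Bekić's principle.

**Lemma 16.** *Consider a finite system $x_i=f_i(x)$ of $\sqsubseteq$-monotone equations over $K$ or $V$, with least solution $m$.*

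1. *Let $v$ be an assignment such that, for each $i$, either $f_i(v)=v_i$ or $m_i=v_i$. Then $m\sqsubseteq v$.*
2. *Suppose that a set $Y$ of variables can be ordered so that the right side for each depends only on earlier variables of $Y$ and on variables outside $Y$. Eliminate $Y$ by substitution. The least solution of the resulting system is the restriction of $m$.*

*Proof.* (1) We show by induction that every iterate $u$ satisfies $u\sqsubseteq v$. This is clear initially. If it holds for $u$, then for each $i$ either $f_i(u)\sqsubseteq f_i(v)=v_i$ or $f_i(u)\sqsubseteq m_i=v_i$.

(2) The solutions of the new system are exactly the restrictions of the solutions of the old one. The restriction of $m$ is below all of them. ∎

By De Morgan's laws,
$$W_P(q)=E_P(q)\wedge\bigwedge_{s\in R[{\sim}q]}\Big(\overline{b_s}\vee\bigvee_{t\in R_{sd}[q],\ t>s}b_t\Big).\tag{3}$$

To prove inequalities in $V$, fix $i\in\{1,2\}$ and $\theta\in\{\frac12,1\}$, and call $x$ *high* if $x_i\ge\theta$. A conjunction is high iff all its terms are high, and a disjunction is high iff some term is. We have $x\le y$ iff, for every choice of $i$ and $\theta$, $y$ is high whenever $x$ is.

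**Lemma 17.** *For every theory, valuation and literal $q$,*
$$W^*(q)\le W(q)\le S(q)\le U(q)\le U^*(q)\qquad\text{and}\qquad W(q)\le\overline{S({\sim}q)}.$$

*Proof.* If $r$ witnesses that $W^*(q)$ is high, then (3) is high: take $t=r$ whenever $r>s$.

Suppose that $W(q)$ is high. The set of $r\in R_{sd}[q]$ with $b_r$ high is nonempty. Since $>$ is acyclic, this set has an element $r$ that is maximal in the transitive closure of $>$. Let $s\in R[{\sim}q]$ satisfy $s>r$. No $t\in R_{sd}[q]$ with $t>s$ has $b_t$ high, so $\overline{b_s}$ is high by (3). Hence $S(q)$ is high.

The inequalities $S\le U\le U^*$ follow directly from the definitions. Finally, $W(q)\le\overline{U({\sim}q)}\le\overline{S({\sim}q)}$. ∎

*Proof of Lemma 1.* For each tag and literal, encode a positive conclusion by $1$, a negative conclusion by $0$, and the absence of both by $\frac12$. Read each positive inference condition as an expression over $K$. By strong negation, this expression is $1$ exactly when the positive condition holds, and $0$ exactly when the negative condition holds. By induction, the stages of inference are therefore the iterates of these expressions, and no stage contains opposite conclusions.

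The expression for $\Delta$ is (1). It involves no other tag, so strict inference may be completed first.

If $d$ is blocking, the iteration of (2) stays in $K$, and (2) is the expression for $d$.

If $d$ is propagating, let $v(q)$ pair the values for $d$ and $d'$. The first coordinate of (2) is the expression for $d$. By Lemma 17, the second coordinate equals $\Delta(q)\vee S_P(q)_2$, which is the expression for $d'$. In particular, the pairs remain in $V$ at every stage. ∎

**Lemma 18.** *With $\Delta=\Delta_{P+A}$, the right side of (2) for $P+A$ is*
$$
\begin{aligned}
\Delta(q)&\vee\Big(\overline{\Delta({\sim}q)}\wedge\Big[\big(W^d_P(q)\wedge\overline{U^d_A({\sim}q)}\big)\vee\big(W^d_A(q)\wedge\overline{U^d_P({\sim}q)}\big)\Big]\Big)\\
&\vee\big(\gamma_d\wedge S_P(q)\big)\vee\big(\gamma_d\wedge S_A(q)\big).
\end{aligned}\tag{4}
$$

*Proof.* There are no priorities between $P$ and $A$. Hence each of $E$, $S$, $U$ and $U^*$ for $P+A$ is the disjunction of its values for $P$ and for $A$. For team defeat, distributivity shows that the bracket is $W_{P+A}(q)$. For individual defeat, the term of $W^*$ for a rule of $P$ gains the conjunct $\overline{U^*_A({\sim}q)}$, and symmetrically for a rule of $A$. ∎

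Call a rule $r$ with head $h$ *idle* at a valuation if $b_r\le\Delta(h)$.

**Lemma 19.** *Suppose that all rules of $H$ are idle at $v$, where $\Delta=\Delta_{P+H}$. Then the right sides of (2) for $P+H$ at $v$ may be computed using $W^d_P$ and $S_P$.*

*Proof.* Apply (4) with $A=H$. By Lemma 17, $W^d_H(q)$ and $S_H(q)$ are at most $U^*_H(q)\le\Delta(q)$. The terms containing them are therefore absorbed by $\Delta(q)$. Also $\overline{\Delta({\sim}q)}\le\overline{U^d_H({\sim}q)}$, so the latter conjunct can be dropped. ∎

**Lemma 20.** *A nested theory has the same model in any two of the logics that treat ambiguity alike.*

*Proof.* We show that the right sides of (2) coincide. If $q$ is the head of a factual rule, both are $1$. If ${\sim}q$ is the head of a factual rule, the term containing $W^d$ is $0$.

Otherwise, the sets $N_t=\{s\in R[{\sim}q]:t>s\}$, for $t\in R_{sd}[q]$, form a chain. Suppose that $W(q)$ is high. Among the rules $t\in R_{sd}[q]$ with $b_t$ high, choose one with $N_t$ largest. By (3), $\overline{b_s}$ is high for every $s\in R[{\sim}q]\setminus N_t$. Thus $W^*(q)$ is high. Together with Lemma 17, this gives $W(q)=W^*(q)$. ∎

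## C Circuits as Defeasible Theories

**Lemma 21.** *Suppose that neither $g$ nor $\neg g$ is a fact, and that their rules and priorities are exactly those of a gate or test in Definition 7. In $\mathbf{DL}(e)$, the right side of (2) for $g$ is*
$$\bigwedge_i v(a_i),\qquad\bigvee_i v(a_i),\qquad\overline{v(a)},\qquad\gamma_e,\qquad\Delta(g)$$
*for a conjunction, disjunction, complement, $\gamma$ gate and test, respectively.*

*Proof.* For the four gates, $\Delta(g)=\Delta(\neg g)=0$. For the first three, $W(g)$, $W^*(g)$ and $S(g)$ all equal the stated value, and the last term of (2) is absorbed. For a $\gamma$ gate, $W(g)=W^*(g)=0$ and $S(g)=1$.

In a test, every rule for $g$ is inferior to a rule with an empty body. Hence $S(g)=0$, and so $W^e(g)=0$ by Lemma 17. ∎

The size bound in the next lemma is due to Kulikov et al. (2019), who prove it for all commutative semigroups. We include a short proof for conjunction. It follows their division into large and small sets, and uses idempotence and a greedy colouring.

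**Lemma 22.** *Let $N_1,\dots,N_m\subseteq\{1,\dots,n\}$, and let $L=2+m+n+\sum_i|N_i|$. A circuit of conjunction gates of size $O(L)$ computes all the values $c_i=\bigwedge_{j\notin N_i}y_j$ from inputs $y_1,\dots,y_n$. It can be built in time $O(L\log L)$.*

*Proof.* Let $\tau=\lceil\log_2L\rceil$, and let $\deg j$ be the number of indices $i$ with $j\in N_i$. Call $N_i$ *large* if $|N_i|>\tau$, and *small* otherwise.

Call an interval of integers *basic* if its length is a power of two. Every nonempty interval is the union of at most two basic intervals, which may overlap. For $h\le L$, there are $O(h\tau)$ basic intervals in $\{1,\dots,h\}$.

*Large sets.* Number these $N_1,\dots,N_h$, where $h\le L/\tau$. Create a gate for each basic interval in $\{1,\dots,h\}$. If the interval has length greater than one, feed its gate into the gates of its two halves.

For each $j$, the set $\{i\le h:j\notin N_i\}$ is a union of at most $2\deg j+2$ basic intervals. Feed $y_j$ into their gates. There is a path from $y_j$ to the gate of $\{i\}$ exactly when $j\notin N_i$, so that gate computes $c_i$. The size is $O(h\tau+L)=O(L)$.

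*Small sets.* We partition $\{1,\dots,n\}$ into blocks so that no small set has two elements in one block. Each $j$ with $\deg j>\tau$ forms its own block, and there are at most $L/\tau$ of these. Every other $j$ shares a small set with fewer than $\tau^2$ other elements. Greedy colouring therefore places these remaining elements in at most $\tau^2$ blocks.

Order the blocks, and order the elements of each block. Compute the conjunctions of all prefixes and suffixes of each block, in total size $O(n)$. Compute the conjunction of each basic interval of blocks from its two halves, in total size $O((L/\tau+\tau^2)\tau)=O(L)$.

The complement of a small $N_i$ consists of at most $|N_i|+1$ intervals of whole blocks, together with a prefix and a suffix, possibly empty, of each block that $N_i$ meets. So one further gate with at most $4|N_i|+2$ inputs computes $c_i$.

The colouring takes time $O(L\tau)$. The remaining work consists of sorting the sets and writing out the circuit. ∎

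*Proof of Lemma 8.* Compute $b_r$ and $\overline{b_r}$ once for each rule. The definitions of $E$, $S$, $U$, $U^*$ and $W$ then need a constant number of gates and wires for each literal, rule and priority.

For $W^*(q)$, apply Lemma 22 to the inputs $\overline{b_s}$, for $s\in R[{\sim}q]$, and the sets $N_r=\{s\in R[{\sim}q]:r>s\}$, for $r\in R_{sd}[q]$. Then form $\bigvee_r(b_r\wedge c_r)$. The parameters $L$ for the different literals sum to $O(n)$. ∎

Both transformations consist of this circuit or its split form, one copy of each strict rule body, the facts, and a constant number of further symbols for each literal and strict rule. This proves the size and time bounds in Theorems 11 and 14. Their superiority relations are acyclic, because no rule is both superior to one rule and inferior to another.

## D Simulation Between Team Defeat and Individual Defeat

The first lemma applies to both transformations.

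**Lemma 23.** *Let $D'$ be $T_d(D)$ or $\widehat T_d(D)$, and let $A$ be modular. Then $\Delta_{D'+A}$ and $\Delta_{D+A}$ agree on $\Sigma(D+A)$. When the tests have their values from Lemma 21, the rules $\mathit{strict}(q)\to q$ are idle, and $\mathit{def}(q)$, if present, has value $\Delta(q)$.*

*Proof.* By modularity, $A$ mentions no new proposition. Eliminating the new literals from (1) for $D'+A$ leaves exactly (1) for $D+A$. Lemma 16(2) gives the first claim. Equation (1) also gives $\Delta(\mathit{strict}(q))\le\Delta(q)$ and $\Delta(\mathit{def}(q))=\Delta(q)$, which prove the rest. ∎

*Proof of Theorem 11.* The strict conclusions agree by Lemma 23.

(1) Consider (2) for $T_d(D)+A$ in $\mathbf{DL}(d)$. The tests have constant values, the circuit is acyclic, and the negations of new propositions occur in no body. By Lemmas 16(2) and 21, we may eliminate all new literals. We show that the remaining right sides equal those of $D+A$ at every valuation.

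For $q\notin\Sigma(D)$ this is immediate, since only $A$ has rules for $q$ or ${\sim}q$. Let $q\in\Sigma(D)$, and let $I$ be part 3 of Definition 9. By Lemmas 19 and 23, only the rules of $I+A$ contribute.

The value of $x(q)$ is $X(q)=W^d_D(q)\vee(\gamma_d\wedge S_D(q))$. Lemma 17 gives
$$W^d_D(q)\le X(q)\le S_D(q)\le U^d_D(q).$$
We establish three relations for all $q\in\Sigma(D)$.

First, no rule is superior to $p(q)$, so $S_I(q)=X(q)$. Hence
$$\gamma_d\wedge S_I(q)=\gamma_d\wedge S_D(q).\tag{5}$$

Second, $I$ has no priorities in the team case, and $U^*$ ignores priorities in the individual case. Hence
$$U^d_I(q)=X(q)\vee U^d_D(q)=U^d_D(q).\tag{6}$$

Third,
$$W^d_D(q)\le W^d_I(q)\le W^d_D(q)\vee\big(\gamma_d\wedge S_D(q)\big).\tag{7}$$
The upper bound holds because $W^d_I(q)\le S_I(q)=X(q)$. For the lower bound in the team case, (6) gives
$$W_I(q)=X(q)\wedge\overline{U_D({\sim}q)}\ge W_D(q).$$
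In the individual case, $p(q)>o({\sim}q)$, so Lemma 17 gives
$$W^*_I(q)=X(q)\wedge\overline{X({\sim}q)}\ge X(q)\wedge\overline{S_D({\sim}q)}\ge W^*_D(q).$$

Now compare (4) for $P=I$ and for $P=D$, using the common strict values $\Delta$. By (5) and (6), the expressions differ only in the term containing $W^d_P(q)$. By (7), this difference is absorbed by the disjunct $\gamma_d\wedge S_D(q)$. The right sides are therefore equal, and so are the least solutions.

(2) and (3). By part (1) and Lemma 20, it suffices to show that $T_d(D)+A$ is nested. In gates and tests, only defeaters are superior to other rules, so no overriding occurs there. In case (2), every overriding pair lies in $A$, which is nested. In case (3), $A$ is flat, so $p(q)$ is the only rule for $q$ that can override anything. ∎

## E Simulation Between Blocked and Propagated Ambiguity

*Proof of Theorem 14.* Let $A$ be a modular addition from the stated class. In both cases $A\in\mathcal C_1$. By Lemma 23 the strict values agree, and we write $\Delta$ for them. Let $\kappa(q)=0$ if $A$ has a defeater for ${\sim}q$, and $\kappa(q)=1$ otherwise. In case (1), $\kappa$ is always $1$.

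*The effect of $A$.* For any theory $P$ and principal tag $c$, the right side of (2) for $P+A$, with its own strict values, is
$$\Delta(q)\vee\big(\kappa(q)\wedge\overline{\Delta({\sim}q)}\wedge W^c_P(q)\big)\vee\big(\gamma_c\wedge S_P(q)\big).\tag{8}$$
To see this, compare (8) with (4). If $A$ has a factual rule for $q$, both are $1$. Otherwise $A$ has no strict or defeasible rule for $q$, so $W^c_A(q)=S_A(q)=0$. If $A$ then has a factual rule for ${\sim}q$, both middle terms are $0$. If it has none, then $\overline{U^c_A({\sim}q)}=\kappa(q)$.

By (8), a literal in $\Sigma(A)\setminus\Sigma(D)$ has value $\Delta(q)$ in both theories. It occurs in no body, so we may disregard it.

*One step in $D+A$.* Let $w$ be a valuation on $\Sigma(D)$. Let $x_w(q),y_w(q)\in K$ be the values at $w$ of the two expressions in part 3 of Definition 12. One iteration of the equations of $D+A$ in $\mathbf{DL}(d)$ takes $w$ to
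$$w'(q)=\big(\Delta(q)\vee(\kappa(q)\wedge x_w(q)),\ y_w(q)\big).\tag{9}$$
The first coordinate is immediate from (8). The second is immediate in case (1). In case (2), $d$ is propagating, so $S_D(q)_2$ absorbs the middle term and $\kappa$ has no effect on the second coordinate.

*One step in $\widehat T_d(D)+A$.* Take the equations in $\mathbf{DL}(e)$, and use Lemma 16(2) to eliminate all new literals except the propositions $\mathit{supp}(q)$. Say that $v$ *represents* $w$ if
$$v(q)=w(q)_1\quad\text{and}\quad v(\mathit{supp}(q))=w(q)_2\qquad\text{for all }q\in\Sigma(D).$$
In particular, these values of $v$ lie in $K$.

Suppose that $v$ represents $w$. By Lemmas 21 and 23, the circuit outputs have values $x_w(q)$ and $y_w(q)$. The next value of $\mathit{supp}(q)$ is therefore $y_w(q)$.

By Lemma 17, and because $S_D({\sim}q)\in V$,
$$x_w(q)\le W^d_D(q)_1\le1-S_D({\sim}q)_2\le1-S_D({\sim}q)_1\le\overline{x_w({\sim}q)}.$$
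Let $I$ be part 4 of Definition 12. It follows that
$$W^e_I(q)=x_w(q)\wedge\overline{x_w({\sim}q)}=x_w(q)=S_I(q).$$
The rules $\mathit{strict}(q)\to q$ are idle, and $x_w(q)\le\overline{\Delta({\sim}q)}$. By Lemma 19 and (8), the next value of $q$ is
$$\Delta(q)\vee\big(\kappa(q)\wedge x_w(q)\big)\vee\big(\gamma_e\wedge x_w(q)\big).$$
The last term is absorbed in case (1), where $\kappa(q)=1$. It vanishes in case (2), where $\gamma_e=0$. By (9), the next valuation represents $w'$.

The initial valuation of one iteration represents that of the other. By induction, the same holds for the least solutions, and Lemma 1 completes the proof. ∎

## F Additions that Prevent Simulation

The theories below adapt the standard examples of ambiguity and team defeat. The addition in the last case is essentially the one used in (Maher 2012) for arbitrary additions.

*Proof of Theorem 15.* Let $\ell=\ell(d,e)$, and choose a theory in $\mathcal C\setminus\mathcal C_\ell$. For some literal $q$, it contains the following rules, none of which is factual.

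- If $\ell=0$: a rule $r$ for $q$.
- If $\ell=1$: a rule $r$ for $q$ that has a nonempty body or is $\Rightarrow q$.
- If $\ell=2$: a rule $t$ for $q$ that overrides a rule $s$.
- If $\ell=3$: rules $t_1,t_2$ for $q$ and $s_1,s_2$ for ${\sim}q$, where $t_i$ overrides $s_i$, $t_1\not>s_2$ and $t_2\not>s_1$.

Delete all facts and all other rules, and replace every body literal by a new proposition. Call the result $A$, and let $Q$ be the set of new propositions. Since $\mathcal C$ is hereditary, it contains $A$ and the empty theory. Let $z$ be one more new proposition.

In each case we define a theory $D$ with no facts or strict rules, and with $\Sigma(A)\subseteq\Sigma(D)$. Suppose that $D'$ in $\mathbf{DL}(e)$ simulates $D$ wrt $\mathcal C$. After relabelling, $A$ is modular. Let $v$ and $v'$ be the models of $D'$ and $D'+A$ in $\mathbf{DL}(e)$.

Both $D$ and $D+A$ derive $-\Delta a$ for every $a\in\Sigma(D)$, and hence so do $D'$ and $D'+A$. The equations (1) of the latter two theories differ only at literals in $\Sigma(D)$. Applying Lemma 16(1) in both directions gives
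$$\Delta_{D'}=\Delta_{D'+A},$$
and both are $0$ on $\Sigma(D)$.

**Case $\ell=0$.** Here $d$ is blocking and $e$ is propagating. Let $D$ be
$$\Rightarrow a\ \ (a\in Q),\qquad\Rightarrow{\sim}q,\qquad{\sim}q\Rightarrow\neg z,\qquad\Rightarrow z.$$
Then $D$ derives $-d\,z$, while $D+A$ derives $-d\,q$, $-d\,{\sim}q$ and $+d\,z$. Hence $D'\vdash-e\,z$, while $D'+A$ derives $-e\,q$ and $+e\,z$.

We claim that every conclusion of $D'+A$ of the form $+e\,a$ or $-e'a$ is also a conclusion of $D'$. We use induction on the stage of inference. The conditions for these two forms have as premises only conclusions of the same two forms and strict conclusions. It therefore suffices to check that each inference remains valid when $r$ is deleted.

For $+e\,a$, we have $a\ne q$, because $D'+A\vdash-e\,q$. So $r$ can occur in the condition only as one of the opponents, all of which must be overcome.

For $-e'a$, the rule $r$ cannot serve as a superior opponent, because it has no priorities. It can occur only as one of the rules for $a$, all of which must fail or be beaten.

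In both cases the condition still holds without $r$, which proves the claim. It follows that $D'\vdash+e\,z$, a contradiction.

**Case $\ell=1$.** Here $d$ is propagating and $e$ is blocking, so $v$ and $v'$ take values in $K$.

Suppose first that $r$ has a nonempty body. Let $D$ be
$$\Rightarrow a\ \ (a\in Q),\qquad\Rightarrow\neg a\ \ (a\in Q),\qquad\Rightarrow{\sim}q.$$
Then $D$ derives $+d\,{\sim}q$, and $-d\,a$ for every $a\in Q$. Every $a\in Q$ is supported, so $D+A\vdash-d\,{\sim}q$.

Thus $v({\sim}q)=1$, $v'({\sim}q)=0$, and $b_r=0$ at $v$. By Lemma 19, $v$ solves the equations of $D'+A$. Hence $v'\sqsubseteq v$, which is false at ${\sim}q$.

Suppose instead that $r$ is $\Rightarrow q$. Let $D$ be
$$\leadsto{\sim}q,\qquad q\Rightarrow\neg z,\qquad\Rightarrow z.$$
Both $D$ and $D+A$ derive $-d\,q$ and $-d\,{\sim}q$. Support for $q$ fails in $D$ and succeeds in $D+A$, so $D\vdash+d\,z$ and $D+A\vdash-d\,z$.

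The equations of $D'$ and $D'+A$ differ only at $q$ and ${\sim}q$, where $v$ and $v'$ are both $0$. Lemma 16(1) gives $v'\sqsubseteq v$. But $v(z)=1$ and $v'(z)=0$.

**Case $\ell=2$.** Here $d$ uses individual defeat and $e$ uses team defeat. Let $D$ be
$$\Rightarrow a\ \ (a\in Q),\qquad t_0:\ \Rightarrow q,\qquad s_0:\ \Rightarrow{\sim}q,\qquad t_0>s_0.$$
Then $D$ derives $+d\,q$, $-d\,{\sim}q$, and $+d\,a$ for every $a\in Q$. In $D+A$, no rule is superior to both $s_0$ and $s$, so $D+A\vdash-d\,q$.

The only element of $V$ with first coordinate $1$ is $1$. Hence $v(q)=1$, and $b_t=b_s=1$ at $v$. We also have $v({\sim}q)_1=0$ and $v'(q)_1=0$. Since $t>s$ and, by acyclicity, $s\not>t$, at $v$ we have
$$U_A(q)=1,\qquad U_A({\sim}q)=S_A({\sim}q)=W_A({\sim}q)=0.$$

We check that $v$ solves the equations of $D'+A$. Only those for $q$ and ${\sim}q$ differ from the equations of $D'$.

By (4), the right side for $q$ is at least its value for $D'$, which is $1$.

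By (4), the right side for ${\sim}q$ is $\gamma_e\wedge S_{D'}({\sim}q)$. If $e$ is blocking, this is $0=v({\sim}q)$. If $e$ is propagating, it is $(0,S_{D'}({\sim}q)_2)$. This equals $v({\sim}q)$, since $v({\sim}q)_2=\Delta({\sim}q)\vee S_{D'}({\sim}q)_2$ and $\Delta({\sim}q)=0$.

Thus $v$ is a solution, and $v'\sqsubseteq v$. This is false at $q$.

**Case $\ell=3$.** Here $d$ uses team defeat and $e$ uses individual defeat. Let $D$ be
$$\Rightarrow a\ \ (a\in Q),\qquad q\Rightarrow z.$$
Then $D+A$ derives $+d\,a$ for every $a\in Q$. It also derives $+d\,q$, because each $s_i$ is beaten by $t_i$. Hence $v'(q)=1$, and $b_{s_1}=b_{s_2}=1$ at $v'$.

No rule for $q$ in $D'+A$ is superior to both $s_1$ and $s_2$. Therefore $W^*_{D'+A}(q)=0$ at $v'$. Since $\Delta(q)=0$, equation (2) gives $v'(q)_1=0$, a contradiction. ∎

*Proof of Theorem 6.* Suppose that $\mathcal C\subseteq\mathcal C_{\ell(d,e)}$. The simulation and its bounds are given by Theorem 14 when $\ell(d,e)\le1$, and by Theorem 11 when $\ell(d,e)\ge2$. If $\mathcal C\not\subseteq\mathcal C_{\ell(d,e)}$, Theorem 15 shows that no simulation exists. ∎
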